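# Simultaneous Normal Approximation of Interior Profit Frontiers of Order α at the Sharp Rate log n/√n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2015) proved that a kernel estimator of the profit frontier of order α is asymptotically normal at one fixed order and one fixed price vector. We prove a Berry–Esseen theorem for the estimator as a process in both arguments. We keep the orders away from 0 and 1 and the probabilities of the peer groups away from 0. Profit is bounded and has a bounded conditional density, and its density in each peer group is bounded below and Lipschitz near the quantile. Under these conditions, the probability that the bias-centred, standardized estimator stays in any given band is within $Cd^{3/2}\log n/\sqrt n$ of its Gaussian counterpart, where $d$ is the number of prices. The price distribution is arbitrary, and every sufficiently small bandwidth is allowed, including zero. An example shows that the order $\log n/\sqrt n$ cannot be improved. Under the same conditions a multiplier bootstrap has, with high probability, error at most $Cd^2(\log n)^{3/2}/\sqrt n$. The proof combines a recent central limit theorem for sums with a new Gaussian comparison that avoids the Bahadur remainder.

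**Keywords and phrases.** Profit frontier, conditional quantile process, Berry–Esseen bound, simultaneous inference.

**JEL classifications.** C12, C13, C14.

## 1 Introduction

A profit frontier of order α is the α-quantile of profit among the firms whose prices are no more favorable than a given price vector. An efficiency study evaluates this frontier at many prices and often at several orders. Its conclusions therefore depend on the joint distribution of many strongly dependent estimates.

Aragon et al. (2005) introduced quantile frontiers for production and proved pointwise asymptotic normality of the empirical estimator. Martins-Filho and Yao (2008) did the same for a kernel estimator. Zhou (2015, Theorem 2) extended their result to profit frontiers and to the bias-reducing kernels of Mynbaev and Martins-Filho (2010), for bandwidths with $nh^2\to\infty$ and $nh^4=O(1)$. Daouia et al. (2008) proved functional convergence of the empirical estimator. None of these results bounds the error of the Gaussian approximation.

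Nearly parametric rates are known for quantile processes indexed by the order alone (Csörgő and Révész, 1978; Portnoy, 2012). For multivariate data, the coupling bounds of Rio (1994) and Cattaneo and Yu (2025) deteriorate with the dimension. For *sums* of random vectors with unrestricted covariance, the error over rectangles was reduced, up to logarithms, from $n^{-1/4}$ (Chernozhukov et al., 2022) to $n^{-1/3}$ (Gao and Zhang, 2026) and then to $n^{-1/2}$ (Lopes and Masini, 2026; Chernozhukov et al., 2026).

These results do not transfer directly to a quantile estimator. Linearization leaves a standardized remainder whose bound, up to logarithms, is $n^{-1/4}$ without smoothing and $(nh)^{-1/2}$ with smoothing. The latter equals $n^{-1/3}$ at the bandwidth order recommended by Zhou. One can instead invert the estimated distribution function, as Reiss (1974) did for one quantile. This changes the covariances by about $n^{-1/2}$, and the general comparison inequality of Chernozhukov et al. (2022) then gives $n^{-1/4}$ again. Sharper comparisons require correlations bounded away from $\pm1$ (Fang et al., 2023), or small relative errors in the variances of pairwise contrasts (Lopes and Masini, 2026; arXiv:2612.24214). Both requirements can fail for neighboring points of a frontier.

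We show that no power of $n$ is lost. Under the density and trimming conditions of Section 3.1, and for any fixed number of prices, the error over all bands is at most of order $\log n/\sqrt n$. This order is attained. At a single point the result recovers Zhou's theorem for $0<\alpha<1$, without the two bandwidth rate conditions.

The main new step is Lemma 2. It uses the sign pattern of indicator functions to turn any drift of the Gaussian process into a drift that peaks at a prescribed point. Lemma 4 then shows that the Gaussian probability changes little when each point is moved by an amount that depends on its own threshold. The Gaussian geometry in Lemma 3 is adapted from Nazarov (2003), Fang et al. (2023) and Gao and Zhang (2026). Related bounds in terms of Gaussian width appear in Chernozhukov et al. (2026) and arXiv:2612.24214.

Section 2 defines the model and the estimator. Section 3 states the assumptions and the main theorems, Section 4 treats confidence bands, and Section 5 concludes. All proofs are in the appendix.

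## 2 Model and Estimation

### 2.1 Profit function of order α

A firm has profit $\Pi$, output prices $P$ and input prices $W$. Put $X=(P,-W)\in\mathbb R^d$ and $x=(p,-w)$, where $d\ge2$. The peer group at $x$ is
$$C_x=\{X\le x\}=\{P\le p,\ W\ge w\},\qquad H(x)=\mathcal P(C_x).$$
Let $F(\cdot|C_x)$ and $f(\cdot|C_x)$ be the distribution function and density of profit in this group. For $t=(\alpha,x)$ the frontier is
$$\pi(t)=\inf\{y:F(y|C_x)\ge\alpha\}.$$

### 2.2 Estimation

Given a seed kernel $K$ and an integer $k\ge1$, the Mynbaev–Martins-Filho kernel is
$$M_k(u)=-\frac1{c_{k,0}}\sum_{1\le|s|\le k}\frac{c_{k,s}}{|s|}K\Big(\frac us\Big),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k}.$$
It integrates to one. Let $\kappa_h(u)=\int_{-\infty}^{u/h}M_k$ for $h>0$, and let $\kappa_0(u)=1\{u\ge0\}$. Writing $P_n$ for the sample average, define
$$\hat H(x)=P_n1\{X\le x\},\qquad \hat F(y|C_x)=\frac{P_n[\kappa_h(y-\Pi)1\{X\le x\}]}{\hat H(x)},$$
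$$\hat\pi(t)=\inf\{y:\hat F(y|C_x)\ge\alpha\}.$$
Any convention may be used when a denominator vanishes.

The choice $h=0$ gives the empirical estimator. Zhou integrates the kernel density estimate from $0$ instead of $-\infty$. The two versions agree under that paper's condition on the smallest observed profit, which we do not need. We use the first crossing because $M_k$ takes negative values when $k\ge2$, so $\hat F$ need not be monotone.

## 3 Asymptotic characterization of $\hat\pi$

### 3.1 Assumptions

Let $T$ be any set of pairs $t=(\alpha,x)$, and fix $B\ge1$ and $r\in(0,1)$.

**Assumption 1.** The observations $(\Pi_i,X_i)$, $i\le n$, are independent copies of $(\Pi,X)$. Profit lies in $[0,B]$, and its conditional distribution given $X$ has a density bounded by $B$.

**Assumption 2.** $K$ is a bounded symmetric probability density with compact support.

**Assumption 3.** For each $t=(\alpha,x)\in T$ we have $H(x)\ge r$. On $[\pi(t)-r,\pi(t)+r]$ the density $f(\cdot|C_x)$ is at least $r$ and has Lipschitz constant at most $B$.

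Prices may be discrete, continuous or perfectly dependent, and no smoothness in prices is required. Assumption 3 forces $r^2\le\alpha\le1-r^2$. Zhou's Assumptions 1, 2 and 4 imply ours whenever the orders in $T$ stay away from 0 and 1 and $H$ stays away from 0.

Throughout, $c$, $C$ and $h_0$ denote positive constants that depend only on $B,r,k$ and $K$. In particular, they do not depend on $n$, $h$, $d$, $T$ or the price distribution.

### 3.2 Asymptotic Properties

For $z=(y,x)$ define
$$A(z)=E[\kappa_h(y-\Pi)\mid C_x],\qquad \psi_z=\{\kappa_h(y-\Pi)-A(z)\}1\{X\le x\},\qquad \sigma(z)^2=E\psi_z^2 .$$
Let $\pi_h(t)$ solve $A(y,x)=\alpha$. With $A_y=\partial A/\partial y$, put
$$z_t=(\pi_h(t),x),\qquad v(t)=\frac{\sigma(z_t)}{H(x)A_y(z_t)},\qquad \beta_h=\sup_{t\in T}|\pi_h(t)-\pi(t)|.$$
The following proposition identifies these quantities with the bias and variance in Zhou's theorem. Its calculations are essentially those of Martins-Filho and Yao (2008) and Zhou (2015).

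**Proposition 1.** *Let Assumptions 1–3 hold and $0\le h\le h_0$.*

*(i) The solution $\pi_h(t)$ exists and is unique, and $\beta_h\le Ch^2$.*

*(ii) If $\big|\sum_{s=-k}^kc_{k,s}F(\pi(t)+su|C_x)\big|\le B|u|^{2k}$ for all $t\in T$ and $|u|\le r$, then $\beta_h\le Ch^{2k}$.*

*(iii) Suppose $f(\cdot|C_x)$ is differentiable at $\pi(t)$, with value $f$ and derivative $f'$. Then, as $h\to0$,*
$$\pi_h(t)-\pi(t)=-\frac{h^2f'}{2f}\int u^2M_k(u)\,du+o(h^2),$$
$$v(t)^2=\frac{\alpha(1-\alpha)-2hf\int u\kappa_1(u)M_k(u)\,du}{H(x)f^2}+o(h).$$

Define the standardized estimator
$$Z_n(t)=\sqrt n\,\{\hat\pi(t)-\pi_h(t)\}/v(t).$$
Let $\mathbb G$ be the centred Gaussian process on $T$ with covariance $\operatorname{Corr}(\psi_{z_t},\psi_{z_{t'}})$. Like $v$, it depends on $h$. For two processes on $T$ put
$$\operatorname{dist}(Z,Z')=\sup\big|\mathcal P\{Z(t_j)\in J_j\text{ for all }j\le m\}-\mathcal P\{Z'(t_j)\in J_j\text{ for all }j\le m\}\big|.$$
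The supremum is over all $m$, all $t_1,\dots,t_m\in T$ and all closed intervals $J_1,\dots,J_m$, bounded or not. By monotone limits, it also covers every band over a countable subset of $T$, with no regularity required of the edges.

**Theorem 1.** *Under Assumptions 1–3, for all $n\ge2$ and $0\le h\le h_0$,*
$$\operatorname{dist}(Z_n,\mathbb G)\le C\,\frac{d^{3/2}\log n}{\sqrt n}.$$
*If $Z_n$ is centred at $\pi(t)$ instead of $\pi_h(t)$, the bound holds with the additional term $C\sqrt{dn}\,\beta_h$.*

When $T$ is one point, Theorem 1 and Proposition 1 give the normal limit, the variance and the bias orders of Zhou's Theorem 2 for $0<\alpha<1$, along every sequence $h\to0$. For general $T$, the number of prices affects only the factor $d^{3/2}$. The next theorem shows that the logarithm is necessary.

**Theorem 2.** *Let Assumption 2 hold and let $(\Pi,P,W)$ be uniform on $[0,1]\times(Q_0\cup Q_1)$, where*
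$$Q_0=[1,\tfrac32]\times[4,5],\qquad Q_1=\{(p,w):2\le w\le p\le3\}.$$
*Let $T$ consist of the order $\alpha=1/4$ and all prices in $Q_1$. Then Assumptions 1 and 3 hold, and for all sufficiently large $n$ and all $0\le h\le h_0$,*
$$\operatorname{dist}(Z_n,\mathbb G)\ge\frac{\log n}{40\sqrt n}.$$

Appending constant prices gives the same lower bound for every $d\ge2$. Thus, for fixed $d$, the dependence on $n$ in Theorem 1 is sharp for every kernel order and every small bandwidth.

## 4 Simultaneous Inference

The law of $\mathbb G$ can be estimated without estimating a density. Put
$$\hat\psi_t=\{\kappa_h(\hat\pi(t)-\Pi)-\alpha\}1\{X\le x\},\qquad\hat\sigma_t^2=P_n\hat\psi_t^2.$$
With standard normal multipliers $\mathcal N_i$, independent of each other and of the data, let
$$Z_n^*(t)=\frac1{\sqrt n\,\hat\sigma_t}\sum_{i=1}^n\mathcal N_i\,\hat\psi_t(\Pi_i,X_i).$$
Write $\operatorname{dist}^*$ for the distance computed conditionally on the data.

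**Theorem 3.** *Under Assumptions 1–3, for $n\ge2$ and $0\le h\le h_0$, with probability at least $1-1/n$,*
$$\operatorname{dist}^*(Z_n^*,\mathbb G)\le C\,\frac{d^2(\log n)^{3/2}}{\sqrt n}.$$

For countable $T$ and $\gamma\in(0,1)$, let $\hat c$ be the conditional $(1-\gamma)$-quantile of $\sup_T|Z_n^*|$. Define
$$\mathcal I(t)=\{y:\sqrt n\,\hat H(x)\,|\hat F(y|C_x)-\alpha|\le\hat c\,\hat\sigma_t\}.$$
This set is an interval when $k=1$ or $h=0$.

**Corollary 1.** *Under the conditions of Theorem 3, with $T$ countable,*
$$\big|\mathcal P\{\pi(t)\in\mathcal I(t)\text{ for all }t\in T\}-(1-\gamma)\big|\le C\Big\{\frac{d^2(\log n)^{3/2}}{\sqrt n}+\sqrt{dn}\,\beta_h\Big\}.$$

Under the condition of Proposition 1(ii), the bias term is dominated by the first term when $h\le n^{-1/(2k)}$. For $k\ge2$ this includes bandwidths of order $n^{-1/3}$.

## 5 Conclusion and Discussion

Under Assumptions 1–3 and for a fixed number of prices, the joint normal approximation of quantile profit frontiers has worst-case error of order $\log n/\sqrt n$. Taking $X$ to be the input vector and $\Pi$ the output gives the same results for production frontiers.

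Three questions remain open. We do not know the best power of $d$ in Theorem 1, or whether the additional factor $\sqrt{\log n}$ in Theorem 3 is needed. The results also do not cover orders tending to 1 or peer groups of vanishing probability.

## Appendix - Proofs and auxiliary lemmas

Put
$$L=d\log n,\qquad \Delta=\sqrt{L/n},\qquad \varepsilon=\Delta\sqrt L=L/\sqrt n .$$
In proving the upper bounds we may assume that $\varepsilon$, and hence $\Delta$, is below any given constant, since otherwise the bounds are trivial. Let $M_k$ be supported in $[-B_M,B_M]$. We take $(B_M+1)h_0\le r/(16B)$ and decrease $h_0$ finitely many times below.

Besides classical inequalities, we use two results.

**(CLT)** (Chernozhukov et al., 2026, Theorem 1, in a weaker form.) Let $V_1,\dots,V_n$ be i.i.d. centred vectors in $\mathbb R^N$ whose coordinates have variance one and absolute value at most $B_0$. Let $G$ be centred Gaussian with the same covariance, which may be singular. Then, for an absolute constant $C$,
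$$\sup_{b\in\mathbb R^N}\Big|\mathcal P\Big(n^{-1/2}\sum_iV_i\le b\Big)-\mathcal P(G\le b)\Big|\le\frac{CB_0\,(1+E\max_j|G_j|)\log(2Nn)}{\sqrt n}.$$

**(Plackett's identity)** (Plackett, 1954.) For a centred Gaussian vector with nonsingular covariance $(\rho_{jl})$ and $j\ne l$,
$$\partial\mathcal P(G\le b)/\partial\rho_{jl}=\partial^2\mathcal P(G\le b)/\partial b_j\partial b_l.$$

**Proposition 1** *Proof.* We have $A(y,x)=\int M_k(u)F(y-hu|C_x)\,du$, so $|A-F|\le Ch$ everywhere. For $|y-\pi(t)|\le3r/4$,
$$A_y(y,x)=\int M_k(u)f(y-hu|C_x)\,du=f(y|C_x)+O(h)\ge r/2.$$
For $|y-\pi(t)|\ge r/2$, the difference $A-\alpha$ has the sign of $y-\pi(t)$ and size at least $r^2/4$. Hence $\pi_h(t)$ exists, is unique, and satisfies $|\pi_h(t)-\pi(t)|\le C|A(\pi(t),x)-\alpha|$.

Taylor's formula and the symmetry of $M_k$ give (i) and the first expansion in (iii). Part (ii) follows from
$$A(y,x)-F(y|C_x)=-\frac1{c_{k,0}}\int K(u)\sum_{s=-k}^kc_{k,s}F(y-shu|C_x)\,du.$$
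Finally, $\sigma(z_t)^2/H(x)=\alpha(1-\alpha)-hf\int\kappa_1(1-\kappa_1)+O(h^2)$. Integration by parts gives $\int\kappa_1(1-\kappa_1)=2\int u\kappa_1M_k$, and differentiability gives $A_y(z_t)=f+o(h)$. □

### The scores

Norms and inner products of random variables are those of $L^2(\mathcal P)$. Let
$$\mathcal Z=\{(y,x):(\alpha,x)\in T,\ |y-\pi(\alpha,x)|\le r/2\}.$$
On $\mathcal Z$ the quantities $A$, $1-A$, $A_y$ and $\sigma$ lie in $[c,C]$. For $z=(y,x)\in\mathcal Z$ write $\kappa=\kappa_h(y-\Pi)$, $I=1\{X\le x\}$ and $a_z=\psi_z/\sigma(z)$. Primes denote the same objects at $z'\in\mathcal Z$. Put $\rho(z,z')=\langle a_z,a_{z'}\rangle$ and
$$\mu=E|I-I'|,\qquad\delta=|y-y'|,\qquad\lambda=\min(1,\delta/h),$$
$$\omega=(\mu+\delta\lambda)^{1/2},\qquad D=\mu^{1/2}+\delta^{1/2}\lambda^{3/2},$$
with $\lambda=1$ if $h=0$. The map $\delta\mapsto\sqrt{\delta\lambda}$ is increasing and concave, so $\omega$ is a pseudometric. Since $\delta\le B$,
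$$\delta\le C\lambda,\qquad\mu+\delta\le C\omega,\qquad\lambda(\mu+\delta)\le\omega^2\le CD,\qquad\lambda\omega\le D\le C\omega .$$

Set $U=(\kappa-\kappa')I$ and $V=(\kappa-A)(I-I')$. The function $\kappa_h(\cdot+\delta)-\kappa_h$ has integral $\delta$, $L^1$ norm at most $C\delta$ and supremum norm at most $C\lambda$. Its support lies in an interval of length $\delta+2B_Mh$. Therefore
$$E[|\kappa-\kappa'|^q\mid X]\le C\delta\lambda^{q-1}\ \ (q=1,2,4),\qquad E|U|\ge c\delta,\qquad \|U\|^2\ge c\delta\lambda. \tag{1}$$
For $\delta\le r/4$ the lower bounds follow from Assumption 3 and the Cauchy–Schwarz inequality. For $\delta>r/4$, note that $|U|=I$ when $\Pi$ lies between $y$ and $y'$ at a distance from $y$ in $(r/16,r/8)$.

Direct expansion gives
$$\psi_z-\psi_{z'}=U+V+(A'-A)I+(\kappa-\kappa'+A'-A)(I'-I). \tag{2}$$

**Lemma 1.** *Let $z,z'\in\mathcal Z$.*

*(a) Each of $H,A,A_y,\sigma,\sigma_y$ differs between $z$ and $z'$ by at most $C(\mu+\delta)$.*

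*(b) We have $c\omega^2\le1-\rho\le C\omega^2$, $\ 1+\rho\ge c$, and $\|(a_z-a_{z'})^2\|\le CD$.*

*(c) Let $y,y'$ move with constant velocities $u,u'$, with both points staying in $\mathcal Z$. Then $\rho$ is Lipschitz in time and, almost everywhere,*
$$|\dot\rho|\le C\{(|u|+|u'|)\,\omega^2+|u-u'|\,\lambda\}.$$

*Proof.* (a) Put $f_x=H(x)f(\cdot|C_x)$. Assumption 1 gives $|f_x-f_{x'}|\le B\mu$ almost everywhere. By (1), $E[\kappa I]$ and $E[\kappa^2I]$ change by at most $C(\mu+\delta)$. Their $y$-derivatives are the integrals of $f_x(y-hu)$ against $M_k$ and $2\kappa_1M_k$. These derivatives are bounded, and by Assumption 3 they change by at most $C(\mu+\delta)$ when $\delta\le r/4$. The listed quantities are smooth functions of these four and of $H$.

(b) The upper bounds follow from (1), (2) and (a).

Given $X$, the event $|\Pi-y|>B_Mh$ has probability at least $1/2$, and on it $|\kappa-A|\ge c$. The same holds at $z'$. Integrating over $\{I\ne I'\}$ gives $\|a_z-a_{z'}\|^2\ge c\mu$. Also, by (1) and (2),
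$$\|a_z-a_{z'}\|\ge c\sqrt{\delta\lambda}-C\sqrt\mu-C\delta,\qquad\text{where }\delta=\sqrt{\delta\lambda}\,\sqrt{\max(\delta,h)}.$$
These two inequalities prove the lower bound when $\max(\delta,h)\le\delta_0$, for a small constant $\delta_0\le r/4$.

Now let $\delta>\delta_0$, and take $(B_M+1)h_0\le\delta_0/4$. Consider the two events $\{I=I'=1,\ \pm(\Pi-y)\in[\delta_0/4,\delta_0/2]\}$. Each has probability at least $c-\mu$. The function $a_{z'}$ has one value on their union, while $a_z$ has two values that differ by $1/\sigma$. Together with $\|a_z-a_{z'}\|^2\ge c\mu$, this gives $\|a_z-a_{z'}\|\ge c$.

Finally, suppose $y\ge y'$. On $\{I=1,\Pi>y+B_Mh\}$, which has probability at least $c$, we have $a_z\le-c$ and $a_{z'}\le0$. So $\|a_z+a_{z'}\|\ge c$.

(c) By (1), $\rho$ is Lipschitz in $(y,y')$. This settles the case $\delta\ge r/4$, where $\omega\ge c$. For $\delta<r/4$ write
$$2\sigma\sigma'(1-\rho)=\|U\|^2-2(A-A')EU+H(A-A')^2-(\sigma-\sigma')^2+\Gamma,$$
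where $\Gamma$ is a sum of integrals over $\{I>I'\}$ and $\{I<I'\}$ of quadratic polynomials in $\kappa,\kappa',A,A'$. By (1), $|\dot\Gamma|\le C(|u|+|u'|)\mu$.

By (a) and its proof, each of $A-A'$, $EU$ and $\sigma-\sigma'$ is $O(\mu+\delta)$ and has derivative $O(|u|(\mu+\delta)+|u-u'|)$. Their products therefore satisfy the claimed bound.

It remains to treat
$$\|U\|^2=\int\{\kappa_h(s)-\kappa_h(s+y'-y)\}^2f_x(y-s)\,ds.$$
A small common shift $e$ of $y$ and $y'$ changes this by at most $C|e|\delta\lambda$, because $f_x$ is Lipschitz on the range of integration. A shift of $y'$ alone changes it by at most $C|e|\min\{1,(\delta+|e|)/h\}$. Dividing by $\sigma\sigma'$ and using (b) completes the proof. □

**Lemma 2.** *Fix $z\in\mathcal Z$.*

*(a) For each $m\in L^2(\mathcal P)$ there is $\xi\perp a_z$ with $\|\xi\|\le C\|m\|$ such that, for all $z'\in\mathcal Z$,*
$$\lambda\,|\langle m,a_z-a_{z'}\rangle|\le-\langle\xi,a_{z'}\rangle+C\|m\|\omega^2 .$$

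*(b) There is $\xi\perp a_z$ with $\|\xi\|\le C\sqrt L$ such that, for all $z'\in\mathcal Z$,*
$$D\,1\{H(x')\le H(x)\}\le-\langle\xi,a_{z'}\rangle+C\sqrt L\,\omega^2+Cn^{-1/2}.$$

*Proof.* Let $S=1\{|\Pi-y|>(B_M+1)h\}$ and
$$N_m=E[|m|\,|I-I'|\,S]+\lambda E|mU|.$$
We first construct $\xi\perp a_z$, not depending on $z'$, with $\|\xi\|\le C\|m\|$ and
$$N_m\le-\langle\xi,a_{z'}\rangle+C\|m\|\omega^2. \tag{3}$$
By scaling, assume $\|m\|=1$. The construction has three parts.

First let $\xi_1=|m|\operatorname{sign}(y-\Pi)(2I-1)S$. Where $S=1$ we have $\kappa=1\{\Pi<y\}$, and always $(2I-1)(I-I')=|I-I'|$. Hence
$$\langle\xi_1,V\rangle\ge cE[|m|\,|I-I'|\,S].$$
We also have
$$\langle\xi_1,U\rangle\ge\lambda E|mU|-C\sqrt h\,\lambda^2.$$
Indeed, if $\delta\le h$, then $SU=0$ and $\lambda\|U\|\le C\sqrt h\lambda^2$. If $\delta>h$, then $\lambda=1$, and $\xi_1U=|mU|$ unless $\Pi$ is within $(B_M+1)h$ of $y$ or $y'$. That event has probability at most $Ch$.

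The second part compensates for the term $\sqrt h\lambda^2$. Let $\phi(s)=\kappa_1(s+1)-\kappa_1(s)$ and $\chi(s)=\phi(s-1)-\phi(s)$. Put
$$\xi_2=h^{-1/2}\chi\{(y-\Pi)/h\}\,I/f_x(\Pi),$$
with $\xi_2=0$ if $h=0$. This function vanishes where $S=1$, so $\|\xi_2\|\le C$ and $|\langle\xi_2,V\rangle|\le C\mu$. For $h>0$ and $e=(y'-y)/h$, a change of variables gives
$$\langle\xi_2,U\rangle=\sqrt h\int\chi(s)\{\kappa_1(s)-\kappa_1(s+e)\}\,ds=\frac{\sqrt h}2\int\{\phi(s)-\phi(s+e)\}^2ds\ge c\sqrt h\,\lambda^2.$$
For the last inequality, note that $\phi$ is nonzero, Lipschitz and compactly supported. The last integral divided by $\min(1,e^2)$ is therefore continuous and positive, with positive limits at $0$ and $\pm\infty$.

Third, fix a large constant $C_1$ and let
$$\xi_3=IS\,(c_-1\{\Pi<y\}+c_+1\{\Pi>y\}),\qquad\xi=\xi_1+C_1\xi_2+\xi_3.$$
Choose $c_-$ so that $\xi\perp\kappa I$ and $c_+$ so that $\xi\perp(1-\kappa)I$. The two equations are decoupled and their coefficients are at least $c$, so $|c_\pm|\le C$. Then $|\langle\xi_3,V\rangle|\le C\mu$. Since $SU=0$ for $\delta\le h$, also $|\langle\xi_3,U\rangle|\le C\delta\lambda$.

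Now $\xi$ is orthogonal to $I$ and $\psi_z$. By (1), the last term of (2) has norm at most $C\omega^2$. Thus $-\langle\xi,\psi_{z'}\rangle\ge cN_m-C\omega^2$. Dividing by $\sigma'\in[c,C]$ and multiplying $\xi$ by a constant proves (3).

(a) By (2) and Lemma 1(a), $a_z-a_{z'}$ differs from $(U+V)/\sigma$ by at most $C(\mu+\delta)$ in norm. Moreover,
$$\lambda\|(1-S)V\|\le C\lambda\sqrt{h\mu}\le C\sqrt{\delta\lambda\mu}\le C\omega^2.$$
So $\lambda|\langle m,a_z-a_{z'}\rangle|\le CN_m+C\|m\|\omega^2$, and (3) applies.

(b) Let $X^{(i)}$ be the $i$th coordinate of $X$ and $H_i(s)=\mathcal P(I=1,X^{(i)}\ge s)$. Apply (3) to
$$m=I\max_{i\le d}\{H_i(X^{(i)})+1/n\}^{-1/2}+(|\Pi-y|+h+1/n)^{-1/2}.$$
Since $\mathcal P\{I=1,H_i(X^{(i)})\le u\}\le u$ and $\Pi$ has a bounded density, $\|m\|^2\le CL$.

On $\{I>I'\}$ some coordinate of $X$ exceeds that of $x'$, and for this coordinate $H_i(X^{(i)})\le\mu$. If $H(x')\le H(x)$, then $\mathcal P(I>I')\ge\mu/2$. Using $E[S|X]\ge1/2$ and (1), we obtain
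$$N_m\ge\frac{c\mu}{\sqrt{\mu+1/n}}+\frac{c\lambda\delta}{\sqrt{\delta+h+1/n}}\ge cD-Cn^{-1/2}.$$
If $H(x')>H(x)$, use $N_m\ge0$. □

### Gaussian comparison

Let $\nu_1,\dots,\nu_N$ be linearly independent unit vectors in a Hilbert space, with $\log N\le CL$. Let $G$ be standard Gaussian on their span, and let $\varphi$ be the standard normal density. For $b\in\mathbb R^N$ consider the polyhedron $\{u:\langle\nu_j,u\rangle\le b_j\text{ for all }j\}$ in this span. We use the following notation, always with $j\ne l$:

- $F_j$ is the face on which the $j$th constraint is an equality, and $F_{jl}=F_j\cap F_l$.
- $R_j$ and $R_{jl}$ are the distances of these faces from the origin, so $R_j\le R_{jl}$.
- $w_j\geq0$ and $w_{jl}\geq0$ are the derivatives $\partial/\partial b_j$ and $\partial^2/\partial b_j\partial b_l$ of the Gaussian measure of the polyhedron.
- $\rho_{jl}=\langle\nu_j,\nu_l\rangle$, $\ \tau_{jl}=(1-\rho_{jl})\sqrt{1+\rho_{jl}}$, and $g=1+E\max_j|\langle\nu_j,G\rangle|$.

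Call an array $(q_{jl})$ *admissible* if there are vectors $\xi_j\perp\nu_j$ with $\|\xi_j\|\le C(\sqrt L+R_j)$ and
$$q_{jl}\le-\langle\xi_j,\nu_l\rangle+C(\sqrt L+R_{jl})\tau_{jl}\qquad\text{for all }j\ne l.$$
The sum of two admissible arrays is admissible, with a larger constant.

**Lemma 3.** *(a) We have $\sum_jw_j\le Cg$.*

*(b) Every admissible array satisfies $\sum_{j\ne l}w_{jl}q_{jl}\le CgL$.*

*(c) Suppose $\nu_j=\sqrt{1-\eta^2}\,\nu_j^0+\eta e_j$ with $0<\eta\le1/2$, where the $\nu_j^0$ are unit vectors and the $e_j$ are orthonormal and orthogonal to all $\nu_l^0$. Then the array $\eta(1+R_j)$ is admissible.*

*Proof.* (a) We have $w_j=\varphi(b_j)p_j$, where $p_j$ is the conditional probability of the other constraints given $\langle\nu_j,G\rangle=b_j$. Add to the relative interior of $F_j$ the vectors $s\nu_j$ with $0<s<1/(1+|b_j|)$. The resulting sets are disjoint, because their metric projections onto the polyhedron lie in different open faces. The $j$th set has Gaussian measure at least $cw_j/(1+|b_j|)$, and on it $|b_j|\le1+\max_l|\langle\nu_l,G\rangle|$. Summation proves (a).

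(b) Let $u$ be the common projection of the points of $F_{jl}$ onto the span of $\nu_j,\nu_l$. Let $p_{jl}$ be the conditional probability of the other constraints given both equalities. Then $\|u\|\le R_{jl}$ and
$$w_{jl}\tau_{jl}=\sqrt{1-\rho_{jl}}\;\varphi(0)\varphi(\|u\|)\,p_{jl}\le Ce^{-R_{jl}^2/2}. \tag{4}$$
The inequality holds because a convex set at distance $R$ from the origin has Gaussian measure at most $e^{-R^2/2}$.

Let $\nu=\nu_l$ if $\rho_{jl}\ge0$. Otherwise let $\nu$ be the unit vector in the direction $\nu_l-\rho_{jl}\nu_j$. In both cases $\nu$ lies in the cone generated by $\nu_j,\nu_l$, and $\nu_j,\nu$ span a parallelogram of area at least $\sqrt{(1-\rho_{jl})/2}$. Add to the relative interior of $F_{jl}$ the vectors
$$s\nu_j+s'\nu,\qquad 0<s<(1+|b_j|)^{-1},\quad 0<s'<(1+R_{jl})^{-1}.$$
This increases squared norms by at most 8. The resulting set therefore has Gaussian measure at least $cw_{jl}\tau_{jl}/\{(1+|b_j|)(1+R_{jl})\}$, and on it $|b_j|\le2+|\langle\nu_j,G\rangle|$. As in (a), the sets for $j<l$ are disjoint. Hence $\sum w_{jl}\tau_{jl}/(1+R_{jl})\le Cg$.

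By (4), pairs for which $R_{jl}$ exceeds a large multiple of $\sqrt L$ contribute at most $C$ to the next sum. Therefore
$$\sum_{j\ne l}w_{jl}\tau_{jl}(\sqrt L+R_{jl})\le CgL. \tag{5}$$

Let $m_j\in F_j$ be the Gaussian barycentre of $F_j$, and write $m_j=b_j\nu_j+m_j^\perp$. Jensen's inequality gives $e^{\|m_j^\perp\|^2}\le e^{\|m_j^\perp\|^2/2}/p_j$. Thus $R_j^2\le\|m_j\|^2\le2\log(1/w_j)$. Since $w\log(1/w)\le w\log N+1/N$, part (a) yields
$$\sum_jw_j\|m_j\|^2\le CgL.$$

For $\xi\perp\nu_j$, translate $G$ by a multiple of $\xi$ in the formula $w_j=\varphi(b_j)p_j$ and differentiate at zero. (If necessary, first project $\xi$ onto the span.) Differentiating through the thresholds and through the Gaussian density gives the two sides of
$$-\sum_{l\ne j}w_{jl}\langle\xi,\nu_l\rangle=w_j\langle\xi,m_j\rangle.$$
So the terms involving the $\xi_j$ sum to at most $C\sum_jw_j(\sqrt L+R_j)\|m_j\|\le CgL$. Together with (5), this proves (b).

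(c) The vector $\xi=e_j-\eta\nu_j$ is orthogonal to $\nu_j$, has norm at most one, and satisfies $-\langle\xi,\nu_l\rangle=\eta\rho_{jl}$. Since $1+\rho_{jl}\ge\eta^2$, we get $\eta\le-\langle\xi,\nu_l\rangle+\tau_{jl}$. Multiply by $1+R_j$. □

We call the construction in (c) *$\eta$-regularization*. It makes any list of unit vectors linearly independent. Letting $\eta\to0$ in (a) shows that every centred Gaussian vector $(G_j)$ with unit variances satisfies
$$\mathcal P(G_j\le b_j+e\ \ \forall j)-\mathcal P(G_j\le b_j\ \ \forall j)\le Ce\,(1+E\max_j|G_j|),\qquad e\ge0. \tag{6}$$
The proof of (a) did not use the restriction on $N$.

Let $\mathcal F$ be the class of polynomials of degree at most four in $\kappa,\kappa',I,I'$, with $y,y',x,x'$ arbitrary and coefficients bounded by a large constant. Orthants have VC dimension $d$, and $\kappa_h$ is a difference of two bounded monotone functions. By Haussler (1995), the $L^2$ covering numbers of $\mathcal F$ at radius $e<1$ are at most $(C/e)^{Cd}$ under every probability measure.

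Let $\mathbb B$ be the centred Gaussian process on $\mathcal Z$ with covariance $\rho$, so that $\mathbb G(t)=\mathbb B(z_t)$. Dudley's entropy bound gives $E\sup|\mathbb B|\le C\sqrt d$. Define
$$z_t(b)=\big(\pi_h(t)+b\,v(t)/\sqrt n,\ x\big).$$
A *short list* is a collection $(t_j,s_j,b_j)_{j\le N}$ with $t_j\in T$, $s_j\in\{-1,1\}$, $|b_j|\le C\sqrt L$ and $\log N\le CL$.

**Lemma 4.** *For every short list,*
$$\Big|\mathcal P\{s_j\mathbb B(z_{t_j}(s_jb_j))\le b_j\ \forall j\}-\mathcal P\{s_j\mathbb G(t_j)\le b_j\ \forall j\}\Big|\le C\sqrt d\,\varepsilon .$$

*Proof.* For $\theta\in[0,1]$ let $z_j=z_{t_j}(\theta s_jb_j)$, which lies in $\mathcal Z$ because $\Delta$ is small. Let $(\nu_j)$ be the $\eta$-regularization of $(s_ja_{z_j})$, with $\eta$ so small that $g\le C\sqrt d$. Below, $\mu,\delta,\lambda,\omega$ refer to the pair $(z_j,z_l)$ at time $\theta$. Lemma 1(b) gives
$$\tau_{jl}\ge c\omega^2\ \text{ if }s_j=s_l,\qquad\tau_{jl}\ge c\omega\ \text{ and }\ 1-\rho_{jl}\ge c\ \text{ if }s_j\ne s_l. \tag{7}$$

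The velocities are $u_j=s_jb_jv(t_j)/\sqrt n=O(\Delta)$. At time zero the profit coordinates differ by at most $\delta+|u_j-u_l|$. So, by Lemma 1(a),
$$|u_j-u_l|\le Cn^{-1/2}|s_jb_j-s_lb_l|+C\Delta(\mu+\delta+|u_j-u_l|).$$
Absorb the last term into the left side. Lemma 1(c) then gives
$$|\dot\rho_{jl}|\le Cn^{-1/2}\{\sqrt L\,\omega^2+\lambda|s_jb_j-s_lb_l|\}. \tag{8}$$
By (7), the array $\sqrt L\omega^2$ is admissible. For opposite signs, evaluating at the point of $F_{jl}$ nearest the origin gives
$$|b_j+b_l|\le R_{jl}\|\nu_j+\nu_l\|\le CR_{jl}\tau_{jl},$$
so these terms also form an admissible array.

It remains to show that $q_{jl}=\lambda(b_j-b_l)^+1\{s_j=s_l\}$ is admissible. The point of $F_j$ nearest the origin has inner product $b_j$ with $\nu_j$ and at most $b_l$ with every $\nu_l$. Let $m$ be its component in $L^2(\mathcal P)$. Then $\|m\|\le R_j$ and, for $s_l=s_j$,
$$(b_j-b_l)^+\le\sqrt{1-\eta^2}\,|\langle m,a_{z_j}-a_{z_l}\rangle|+2\eta R_j.$$
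Take $\xi$ from Lemma 2(a) for $z_j$ and $m$, and put $\xi_j=s_j\xi$. For equal signs, (7) gives
$$q_{jl}\le-\langle\xi_j,\nu_l\rangle+CR_j\tau_{jl}+2\eta R_j.$$
This also holds for opposite signs, because then $q_{jl}=0$ and
$$|\langle\xi,a_{z_l}\rangle|=|\langle\xi,a_{z_l}-a_{z_j}\rangle|\le C\|\xi\|\omega\le C\|\xi\|\tau_{jl}. \tag{9}$$
By Lemma 3(c), $(q_{jl})$ is admissible.

For equal signs $\lambda|b_j-b_l|=q_{jl}+q_{lj}$, and $w_{jl}$ is symmetric. Thus (8) and Lemma 3(b) give $\sum w_{jl}|\dot\rho_{jl}|\le C\sqrt d\,L/\sqrt n$. Integrate Plackett's identity over $\theta$ and let $\eta\to0$. □

### The estimator

The class $\mathcal F$ can be covered by $e^{CL}$ brackets of uniformly bounded functions, each of $L^1(\mathcal P)$ width at most $1/n$. To obtain them, cut each price coordinate at marginal quantiles spaced by $c/(dn)$, allowing strict and weak inequalities. Then put $y,y'$ and the coefficients on grids of mesh $c/n$, treating the two monotone parts of $\kappa_h$ separately.

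Apply Bernstein's inequality to the endpoints of the brackets. This gives an event $\Omega_n$ of probability at least $1-1/n$ on which
$$|P_n\phi-E\phi|\le C(\Delta\|\phi\|+\Delta^2)\qquad\text{for all }\phi\in\mathcal F. \tag{10}$$
In particular, on $\Omega_n$ the process $\mathbb B_n(z)=\sqrt nP_na_z$ satisfies
$$|\mathbb B_n(z)|\le C\sqrt L,\qquad|\mathbb B_n(z)-\mathbb B_n(z')|\le C(\sqrt L\,\omega+\varepsilon). \tag{11}$$

**Lemma 5.** *On $\Omega_n$, for all $t,t'\in T$:*

*(a) $|Z_n(t)|\le C\sqrt L$ and $|Z_n(t)-Z_n(t')|\le C\{\sqrt L\,\omega(z_t,z_{t'})+\varepsilon\}$.*

*(b) For $|b|$ at most any fixed multiple of $\sqrt L$,*
$$|Z_n(t)+\mathbb B_n(z_t(b))|\le\tfrac12|b-Z_n(t)|+C\varepsilon.$$

*Proof.* By (10), $|\hat H-H|\le C\Delta$ and $\sup_y|\hat F(y|C_x)-A(y,x)|\le C\Delta$. The bounds on $A$ in the proof of Proposition 1 give $|\hat\pi-\pi_h|\le C\Delta$. This is the first claim.

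We have the identity
$$\sqrt n\,\hat H(x)\{\hat F(y|C_x)-\alpha\}=\sigma(z)\mathbb B_n(z)+\sqrt n\,\hat H(x)\{A(z)-\alpha\}. \tag{12}$$
At $z=z_t(b)$, Lemma 1(a) and the definition of $v$ show that the right side equals
$$\sigma(z)\{\mathbb B_n(z)+b+O(\varepsilon)\}.$$
The left side is nonnegative at $b=Z_n(t)$, by right continuity, and negative for smaller $b$. Let $\hat z_t=(\hat\pi(t),x)$. Letting $b\uparrow Z_n(t)$ and using (11), we obtain
$$|Z_n(t)+\mathbb B_n(\hat z_t)|\le C\varepsilon. \tag{13}$$
Also by (11),
$$|\mathbb B_n(z_t(b))-\mathbb B_n(\hat z_t)|\le C\sqrt{\varepsilon|b-Z_n(t)|}+C\varepsilon,$$
and (b) follows.

Finally, let $e=|Z_n(t)-Z_n(t')|$, $\omega=\omega(z_t,z_{t'})$ and $\hat u_t=\hat\pi(t)-\pi_h(t)$. Then
$$|\hat u_t-\hat u_{t'}|\le C(e/\sqrt n+\Delta\omega),\qquad\omega(\hat z_t,\hat z_{t'})\le\omega+|\hat u_t-\hat u_{t'}|^{1/2}.$$
By (11) and (13), $e\le C(\sqrt L\omega+\sqrt{\varepsilon e}+\varepsilon)$. This proves (a), and also
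$$|\hat u_t-\hat u_{t'}|\le C\Delta(\omega+\Delta). \tag{14}$$
□

Call a path $Z$ *regular* if $|Z|<C_0\sqrt L$ everywhere and $|Z(t)-Z(t')|\le C_0\varepsilon$ whenever $\omega(z_t,z_{t'})\le\Delta$. Take $C_0$ large. Then $Z_n$ and $t\mapsto\mathbb B_n(z_t)$ are regular on $\Omega_n$. By Dudley's bound and Gaussian concentration, $\mathbb G$ is regular on any finite set with probability at least $1-1/n$.

**Lemma 6.** *Suppose that $Z$ is regular on each finite subset of $T$ with probability at least $1-1/n$. Then*
$$\operatorname{dist}(Z,\mathbb G)\le C\sqrt d\,\varepsilon+\sup_{\text{short lists}}\big|\mathcal P\{s_jZ(t_j)\le b_j\ \forall j\}-\mathcal P\{s_j\mathbb G(t_j)\le b_j\ \forall j\}\big|.$$

*Proof.* Write a rectangle as finitely many constraints $s_jZ(t_j)\le b_j$. Truncating the $b_j$ to $[-C_0\sqrt L,C_0\sqrt L]$ does not change the event for a regular path.

The grids used for (10) partition $T$ into $e^{CL}$ cells of $\omega$-diameter at most $\Delta$. For each cell and each sign, keep one constraint with the smallest threshold. The result is a short list, and the original constraints imply it. Conversely, for a regular path, the short list with thresholds lowered by $C_0\varepsilon$ implies the original constraints.

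Apply these inclusions to $Z$ and $\mathbb G$, and use (6). □

**Theorem 1** *Proof.* Fix a short list and put $Y_j=-s_j\mathbb B_n(z_{t_j}(s_jb_j))$. On $\Omega_n$, Lemma 5(b) gives
$$Y_j\le b_j-C\varepsilon\ \Longrightarrow\ s_jZ_n(t_j)\le b_j\ \Longrightarrow\ Y_j\le b_j+C\varepsilon.$$
The vector $(Y_j)$ is a normalized sum of i.i.d. centred vectors with bounded coordinates of variance one. Its Gaussian counterpart has the law of $(s_j\mathbb B(z_{t_j}(s_jb_j)))_j$, whose expected maximum modulus is at most $C\sqrt d$. By (CLT) and (6),
$$\big|\mathcal P\{s_jZ_n(t_j)\le b_j\ \forall j\}-\mathcal P\{s_j\mathbb B(z_{t_j}(s_jb_j))\le b_j\ \forall j\}\big|\le C\sqrt d\,\varepsilon.$$
Lemmas 4 and 6 now give the first assertion, since $\sqrt d\,\varepsilon=d^{3/2}\log n/\sqrt n$. Centring at $\pi(t)$ moves each threshold by at most $C\sqrt n\beta_h$, so the second assertion follows from (6). □

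**Theorem 2** *Proof.* The example uses the non-Gaussian behavior of maxima of sums of logarithmic length, as in Erdős and Rényi (1970). A common factor with many small independent components also appears in the lower bounds for sums in arXiv:2612.19649.

Assumptions 1 and 3 hold with $B=1$ and $r=1/4$. Profit is independent of prices, and the symmetry of $M_k$ gives $\pi_h=1/4$ on $T$.

Let $\zeta_i$ be the centred variable $1/4-\kappa_h(1/4-\Pi_i)$ divided by its standard deviation. These variables are uniformly bounded, and $E\zeta_i^3\to-2/\sqrt3$ as $h\to0$. Take $h_0$ so that $E\zeta_i^3\le-1$. There is then a constant $u\in(0,1)$, independent of $h$, with
$$Ee^{u\zeta_i}-1\le u^2/2-u^3/12.$$

Put $N=\lfloor n^{1/3}\rfloor$, $\ell=\log N$ and $q=2\ell/(nu^2)$. For large $n$ there are $N$ disjoint intervals $[w,p]\subset[2,3]$ of length $\sqrt{2q}$. They define points $t_1,\dots,t_N\in T$. The $j$th peer group consists of $Q_0$, which has probability $1/2$, and the triangle $\{w\le W\le P\le p\}$, which has probability $q$. These triangles are disjoint.

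Let $\Sigma_0$ be the sum of the $\zeta_i$ over firms in $Q_0$, and $\Sigma_j$ the sum over firms in the $j$th triangle. Put $\Sigma_*=\max(0,\Sigma_1,\dots,\Sigma_N)$. For $j\ge1$ we have $Ee^{u\Sigma_j}\le e^{\ell(1-u/6)}$, so
$$E\Sigma_*\le u^{-1}\log\big(1+e^{2\ell-\ell u/6}\big)\le(2/u-1/6)\ell+1/u.$$

Except with probability $o(1/n)$, the set $Q_0$ contains $n_0\ge n/2-n^{2/3}$ firms. In that case $\Sigma_0\le-\Sigma_*$ implies that $\hat F(1/4|\cdot)\ge1/4$ in all $N$ peer groups, and hence that $Z_n(t_j)\le0$ for all $j$.

Condition on all prices and on the profits of the firms outside $Q_0$. By the classical Berry–Esseen theorem, the conditional probability of $\Sigma_0\le-\Sigma_*$ is at least $\frac12-(\varphi(0)\Sigma_*+C)/\sqrt{n_0}$. Therefore, uniformly in $h$,
$$\mathcal P\{Z_n(t_j)\le0\ \forall j\}\ge\tfrac12-\varphi(0)\sqrt{2/n}\;\{2/u-1/6+o(1)\}\,\ell .$$

On the Gaussian side, $(\mathbb G(t_j))_j$ is distributed as a positive multiple of $(G_0+\sqrt{2q}\,G_j)_j$, with $G_0,\dots,G_N$ independent standard normal. Let $\Phi$ be their distribution function. Since $E\max_{1\le j\le N}G_j\sim\sqrt{2\ell}$ and $\Phi(-s)=\frac12-\varphi(0)s+O(|s|^3)$,
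$$\mathcal P\{\mathbb G(t_j)\le0\ \forall j\}=E\,\Phi\Big(-\sqrt{2q}\max_{1\le j\le N}G_j\Big)=\tfrac12-\varphi(0)\sqrt{2/n}\;\{2/u+o(1)\}\,\ell .$$
The difference is at least $\{\sqrt2\varphi(0)/18-o(1)\}\log n/\sqrt n$, and $\sqrt2\varphi(0)/18>1/40$. □

**Theorem 3** *Proof.* Fix data in $\Omega_n$. Let $a_t^*=a_{\hat z_t}/(P_na_{\hat z_t}^2)^{1/2}$, regarded as a unit vector of $L^2(P_n)$, and put $\rho^*(t,t')=P_n(a_t^*a_{t'}^*)$. We first show that
$$|\rho^*(t,t')-\rho(z_t,z_{t'})|\le C\Delta(D+\Delta), \tag{15}$$
where quantities without a time subscript refer to the pair $(z_t,z_{t'})$.

Move this pair linearly to $(\hat z_t,\hat z_{t'})$ over $\theta\in[0,1]$. By (14), $\delta_\theta\le C(\delta+\mu+\Delta^2)$. Considering the cases $\delta\ge\mu+\Delta^2$ and $\delta<\mu+\Delta^2$ separately gives
$$D_\theta+(\omega+\Delta)\lambda_\theta\le C(D+\Delta).$$
By Lemma 1(c) and (14), $\rho$ changes along the path by at most $C\Delta(D+\Delta)$.

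Next, (10) and Lemma 1(b) show that the sample and population means of $(a_{\hat z_t}-a_{\hat z_{t'}})^2$ differ by at most $C\Delta(D+\Delta)$. The empirical norms $\vartheta,\vartheta'$ of $a_{\hat z_t},a_{\hat z_{t'}}$ are $1+O(\Delta)$. Now (15) follows from
$$2\vartheta\vartheta'(1-\rho^*)=P_n(a_{\hat z_t}-a_{\hat z_{t'}})^2-(\vartheta-\vartheta')^2.$$

Since $\hat\psi_t=\psi_{\hat z_t}+\{A(\hat z_t)-\alpha\}I$, the functions $\hat\psi_t/\hat\sigma_t$ and $a_t^*$ differ by at most $C\Delta$ uniformly. Both belong to $\mathcal F$, so the associated multiplier processes have expected maximum modulus at most $C\sqrt d$. By (15), their increments have standard deviation at most $C\Delta$ when $\omega\le\Delta$. Dudley's bound and Gaussian concentration show that Lemma 6 applies conditionally to $Z_n^*$.

Fix a short list. Replace $\hat\psi_{t_j}/\hat\sigma_{t_j}$ by $a^*_{t_j}$, and then $\Delta$-regularize both Gaussian vectors. With probability at least $1-C/n$, every coordinate changes by at most $C\Delta\sqrt L=C\varepsilon$. By (6), the probabilities change by at most $C\sqrt d\,\varepsilon$.

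To interpolate between the two resulting vectors, let $(\nu_j)$ be the $\Delta$-regularization of
$$s_j\big(\sqrt{1-\theta}\,a_{z_{t_j}},\ \sqrt\theta\,a^*_{t_j}\big)\in L^2(\mathcal P)\oplus L^2(P_n),\qquad0\le\theta\le1.$$
Then $g\le C\sqrt d$ and $|\dot\rho_{jl}|\le C\Delta(D+\Delta)$.

Regularization gives $1-s_js_l\rho_{jl}\ge\Delta^2$. Lemma 1(b) and (15) give $1-s_js_l\rho_{jl}\ge c\omega^2-C\Delta^2$ and $1+s_js_l\rho_{jl}\ge c$. So (7) holds uniformly in $\theta$. It follows that the array $D\,1\{s_j\ne s_l\}$ is admissible. The constant array $\Delta$ is admissible by Lemma 3(c).

Finally, take $\xi$ from Lemma 2(b) at $z_{t_j}$, and let $\xi_j=s_j\xi$ in the $L^2(\mathcal P)$ component. By (7), (9) and $n^{-1/2}\le\Delta$, the array
$$\sqrt{1-\theta}\;D\;1\{s_j=s_l,\ H(x_l)\le H(x_j)\}$$
is admissible. Every pair with equal signs is counted here in at least one of its two orders. Lemma 3(b) therefore gives
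$$\sum_{j\ne l}w_{jl}|\dot\rho_{jl}|\le C(1-\theta)^{-1/2}\Delta\sqrt d\,L.$$
Integrating Plackett's identity gives the bound $C\Delta\sqrt d\,L=Cd^2(\log n)^{3/2}/\sqrt n$. □

**Corollary 1** *Proof.* Coverage is the event $\mathcal S_n\le\hat c$, where
$$\mathcal S_n=\sup_T\sqrt n\,\hat H(x)|\hat F(\pi(t)|C_x)-\alpha|/\hat\sigma_t.$$
Apply (12) at $z=(\pi(t),x)$. On $\Omega_n$ we have $|A(z)-\alpha|\le C\beta_h$ and $|\sigma(z)/\hat\sigma_t-1|\le C(\Delta+\beta_h)$. By (11),
$$|\mathbb B_n(z)-\mathbb B_n(z_t)|\le C(\sqrt{L\beta_h}+\varepsilon)\le C(\sqrt n\beta_h+\varepsilon).$$
Hence $\mathcal S_n$ is within $C(\sqrt n\beta_h+\varepsilon)$ of $\sup_T|\mathbb B_n(z_t)|$.

Let $\Psi$ be the distribution function of $\sup_T|\mathbb G|$. By (6), it has Lipschitz constant at most $C\sqrt d$. Applying Lemma 6 and (CLT) to $t\mapsto\mathbb B_n(z_t)$ shows that the distribution function of $\mathcal S_n$ is within $C\sqrt d(\sqrt n\beta_h+\varepsilon)$ of $\Psi$.

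Let $e_n$ be the bound in Theorem 3. On $\Omega_n$, the critical value $\hat c$ lies between the quantiles of $\Psi$ of orders $1-\gamma-e_n$ and $1-\gamma+e_n$, read as $-\infty$ and $+\infty$ when these orders leave $(0,1)$. Comparing $\mathcal S_n$ with these two deterministic values proves the claim. □
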